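# Subgame solving with inexact values: Sharp exploitability bounds from average error

Claude

*Autonomous unpublished manuscript*

**Subgame solving relies on estimates of the opponent's values. Brown and Sandholm showed that if every estimate is within Δ of its target, exploitability exceeds that of the best continuation by at most 2Δ. We work in their setting of non-overlapping subgames in a finite two-player zero-sum perfect-recall game. Given a bound ε on the reach-weighted root-mean-square error, a least-squares solver loses at most ε√(m−1)/2. Here m ≥ 2 measures the opponent's lines of play and does not grow with the number of hands or boards. For every integer m, no solver that examines only the reached subgame has a better constant. Given Δ as well, our solver also keeps the 2Δ guarantee. More generally, we fix any game above the subgames, any estimates, and any known error model consisting of intervals and a separable convex budget. We characterize exactly the best guarantee for such solvers that does not depend on the number of hands.**

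Strong AIs for imperfect-information games compute a blueprint strategy in advance and refine it in the subgames that arise during play. The right strategy in one subgame depends on what the opponent can earn in the others, so the refinement is guided by estimates of the opponent's values. Those estimates are rarely exact.

The main theorem of the Libratus paper (*1*), which also appears in (*2*), limits the resulting damage. If no estimate is off by more than Δ, then Estimated-Maxmargin, a variant of Maxmargin (*3*), loses at most 2Δ relative to the best continuation of the blueprint. Later work on safe opponent exploitation uses the same measure of error (*4*). However, Δ is a maximum over every hand in every subgame. One bad estimate for one rare hand can make the guarantee useless, and can cause Estimated-Maxmargin to misplay against the other hands.

The other established bound concerns the Resolve technique (*5*). The analysis of DeepStack (*6*) charges a re-solving step the sum of the absolute errors in the counterfactual values. This tolerates rare errors, but its total over subgames grows linearly with the number of lines the opponent can choose. Recent work on equilibrium refinements (*7*) and multiplayer games (*8*) addresses a different question, safety relative to the blueprint's own values.

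In this paper we determine the cost of root-mean-square error, including the constant, and then the cost of a broad class of error measures game by game. Complete proofs are in the supplementary material.

## Subgame-solving approach

Fix a finite two-player zero-sum game with perfect recall, a blueprint for Player 2 (P2), and a set $\mathcal S$ of non-overlapping subgames. The *trunk* is the game up to the entrances of these subgames, together with the blueprint there. Let $\sigma^*$ be a least-exploitable P2 strategy that follows the blueprint in the trunk. If subgame solving produces $\sigma'$, its *loss* is $\mathrm{exp}(\sigma')-\mathrm{exp}(\sigma^*)$, where exp denotes exploitability. As in (*1*), subgames are solved without abstraction.

Player 1 (P1) enters a subgame at an information set (infoset) $I$, which in poker is a hand. Let $v_I^*$ be her best-response value there against $\sigma^*$, and let $w_I$ be our estimate of it. Let $\pi_I$ be the probability that she reaches $I$ if she tries to. Define

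$$m=\max\Big\{2,\sum_I\pi_I\Big\},\qquad \varepsilon_p=\Big(\frac1m\sum_I\pi_I|w_I-v_I^*|^p\Big)^{1/p},\qquad \Delta=\max_I|w_I-v^*_I|.$$

The mean error $\varepsilon_p$ is at most Δ and can be arbitrarily smaller. If P1 makes at most $d\ge1$ trunk decisions with at most $k\ge2$ actions each, then $m\le k^d$, however many hands, boards, and P2 actions there are.

A solver is *local* if it sees the trunk, all the estimates, any error bounds it is given, and the reached subgame, but not the inside of any other subgame. It may randomize. We present three local solvers:

(i) The first minimizes squared violations of adjusted alternative payoffs. It has the best possible worst-case guarantee for a known bound on $\varepsilon_2$.

(ii) The second needs no information about the size of the errors.

(iii) The third is tailored to the trunk, the estimates, and the error model.

### Least-squares margins: A sharp bound for squared error

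Before play, we compute a P1 strategy for the trunk, treating entry at $I$ as a terminal payoff of $w_I$. Write $x_I$ for the probability that her own actions lead to $I$. For a parameter $\mu>0$, the strategy $\hat x$ maximizes her expected payoff plus $\frac\mu2G(x)$, where

$$G(x)=\sum_I\pi_I\,x_I(1-x_I).$$

The bonus spreads her play over lines that the estimates rate as nearly best. We set the alternative payoffs to $\alpha_I=w_I-\mu\hat x_I$, which makes P2 defend those lines more strongly.

When a subgame $S$ is reached, *Least-Squares Margin solving* chooses the P2 strategy $\tau$ in $S$ that minimizes

$$\sum_{I\in S}\pi_I\,\big(v_I(\tau)-\alpha_I\big)_+^2 .$$

Here $v_I(\tau)$ is P1's best-response value at $I$, and $t_+=\max\{t,0\}$. In sequence form, both steps are convex quadratic programs, one the size of the trunk and one the size of $S$.

**Theorem 1.** *In the setting above, for every $\mu>0$, Least-Squares Margin solving has loss at most*

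$$\frac{\mu\,G(\hat x)}4+\frac{m\,\varepsilon_2^2}{4\mu},\qquad\text{and}\qquad G(\hat x)\le1-\frac1m .$$

*Given a number $\varepsilon>0$ with $\varepsilon_2\le\varepsilon$, the choice $\mu=m\varepsilon/\sqrt{m-1}$ therefore yields*

$$\mathrm{exp}(\sigma')\le\mathrm{exp}(\sigma^*)+\frac{\sqrt{m-1}}2\,\varepsilon .$$

*Given also a number $\bar\Delta\ge\Delta$, adding the constraints $v_I(\tau)\le w_I+\bar\Delta$ preserves these bounds and ensures loss at most $2\bar\Delta$.*

Neither earlier technique has such a guarantee. Estimated-Maxmargin can lose nearly 1/2 while $m=2$ and $\varepsilon_2$ tends to zero. For Resolve, the argument of (*6*) gives $m\varepsilon_1\le m\varepsilon_2$, the best earlier bound in terms of $\varepsilon_2$ that we know of, and Resolve can actually lose $(m-2)\varepsilon_2$. Both examples are in the supplementary material.

The idea of adjusting alternative payoffs with information from the trunk comes from the gifts of (*1*, *2*). Softening those payoffs was proposed, as a heuristic, in the distributional alternative payoffs of (*2*). Our contribution is the particular adjustment and its guarantee.

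### Solving without knowing the size of the errors

Estimated-Maxmargin does not need to be told Δ. *Power-$p$ solving* shares that advantage. In the reached subgame it minimizes $\sum_{I\in S}\pi_I(v_I(\tau)-w_I)_+^p$.

**Theorem 2.** *In the setting above, for $1\le p<\infty$, Power-$p$ solving has loss at most $2(m/2)^{1/p}\varepsilon_p$. Given a number $\varepsilon\ge\varepsilon_p$ but no bound on Δ, a local solver can guarantee loss at most $\min\{2\Delta,\;4(m/2)^{1/p}\varepsilon\}$.*

At $p=1$ the first bound is the Resolve bound, and as $p\to\infty$ it tends to 2Δ. For any $\gamma>0$, it is at most $2(1+\gamma)\varepsilon_p$ once $p\ge\ln(m/2)/\ln(1+\gamma)$. Thus, at an arbitrarily small cost in the constant, a mean of order $O(\log m)$ can replace the maximum in the theorem of (*1*). The proof is a short change of measure, in the spirit of $L_p$ bounds for approximate value iteration (*9*).

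### The best guarantee for a given trunk

A particular trunk may allow much better guarantees than these. Fix the trunk and the estimates. Let $f(y)$ be P1's best payoff in the trunk when entry at $I$ pays $y_I$.

An *error model* consists of a compact box $B=\prod_IB_I$ containing $w$, a budget $b>0$, and a function $L(y)=\sum_I\pi_I\ell_I(y_I)$. Each $\ell_I:\mathbb R\to[0,\infty)$ is convex with $\ell_I(w_I)=0$. A game *fits* the model if $v^*\in B$ and $L(v^*)\le b$ for some choice of $\sigma^*$. The hypothesis of (*1*) is the case $B_I=[w_I-\bar\Delta,w_I+\bar\Delta]$ and $L=0$.

Write $y_S$ for the coordinates of $y$ that belong to subgame $S$. A pair $(U,V)$ of finitely supported random vectors in $B$ is *admissible* if

$$\mathbb E\,L(V)\le b\qquad\text{and}\qquad\mathbb E[V_S\mid U_S]=U_S\quad\text{for every }S\in\mathcal S .$$

One may think of $V$ as the target values of a random hand, and of $U_S$ as the best guess at them from inside $S$. Define

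$$\rho=\sup_{(U,V)\text{ admissible}}\mathbb E\big[f(U)-f(V)\big].$$

Guarantees such as 2Δ do not depend on the number of hands. To make this precise, form the *$n$-fold trunk* by first dealing P1 a private, uniformly random label $j\in\{1,\dots,n\}$ that has no effect on the trunk. Infoset $(j,I)$ has weight $\pi_I/n$ and inherits $w_I$, $B_I$, and $\ell_I$. The numbers $m$ and $b$ are unchanged.

**Theorem 3.** *Fix a trunk, estimates, an error model known to the solver, and $\eta>0$.*

*(a) For every $n\ge1$, some local solver has loss at most $\rho+\eta$ in every game that has the $n$-fold trunk and fits the model.*

*(b) For all sufficiently large $n$, every local solver has loss at least $\rho-\eta$ in some such game.*

Under the hypothesis of (*1*) with a known $\bar\Delta>0$, we have $\rho<2\bar\Delta$ for every trunk. Moreover, if play begins by dealing P1 a hand, then ρ is at most $2\bar\Delta$ times the probability of a hand for which no single plan is best throughout $B$. Only close decisions contribute.

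Admissible pairs are a vector version of the coherent distributions studied in probability (*10*, *11*). The duality behind part (a) is akin to the no-trade characterization of joint posterior beliefs (*12*), and Hilbert-space methods for quadratic problems of this type appear in (*13*). Our proof turns the dual variables into a subgame solver and turns every admissible pair into a family of hard games.

## Worst-case evaluation

The next result shows that Theorem 1 has the right constant and that the first bound of Theorem 2 is within a factor of 8 of optimal. It also shows that a solver must be told something about the errors in order to have both the 2Δ bound and a bound of order $\sqrt m\,\varepsilon_2$.

**Theorem 4.** *Let $m\ge2$ be an integer, let $1\le p<\infty$, and let $\varepsilon,\eta>0$. The following hold among games with $\sum_I\pi_I=m$.*

*(a) Every local solver, even one given $\varepsilon$, has loss at least $\frac{\sqrt{m-1}}2\varepsilon-\eta$ in some game with $\varepsilon_2\le\varepsilon$.*

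*(b) Every local solver, even one given $\varepsilon$, has loss at least $\frac14m^{1/p}\varepsilon-\eta$ in some game with $\varepsilon_p\le\varepsilon$.*

*(c) Let $m>5$. A local solver that is given no error bound and always has loss at most 2Δ has loss at least $\frac{m-5}{10}\varepsilon_2>0$ in some game.*

## Conclusions

Subgame solving can be made robust to estimates that are accurate only on average. For a known root-mean-square error, two quadratic programs achieve the best worst-case guarantee available to a local solver. For the general error models above, the best guarantee that is independent of the number of hands is ρ.

Like the theorem of (*1*), these results cover one layer of subgames. The solver of Theorem 3 uses a linear program of exponential size, so it establishes what is possible without being practical. We have not run experiments.

## REFERENCES AND NOTES

1. N. Brown, T. Sandholm, Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. *Science*, doi:10.1126/science.aao1733 (2017), Theorem 1.
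2. N. Brown, T. Sandholm, Safe and nested subgame solving for imperfect-information games. *NIPS* (2017); arXiv:1705.02955.
3. M. Moravčík, M. Schmid, K. Ha, M. Hladík, S. Gaukrodger, Refining subgames in large imperfect information games. *AAAI* (2016).
4. M. Liu *et al.*, Safe opponent-exploitation subgame refinement. *NeurIPS* (2022).
5. N. Burch, M. Johanson, M. Bowling, Solving imperfect information games using decomposition. *AAAI* (2014).
6. M. Moravčík *et al.*, DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* **356**, 508–513 (2017), supplementary materials.
7. O. Kubíček, V. Lisý, T. Sandholm, Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131 (2026).
8. B. Li, L. Huang, Safe subgame resolving in multiplayer games. arXiv:2611.25981 (2026).
9. R. Munos, Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.* **46**, 541–561 (2007).
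10. L. Dubins, J. Pitman, A maximal inequality for skew fields. *Z. Wahrsch. Verw. Gebiete* **52**, 219–227 (1980).
11. A. P. Dawid, M. DeGroot, J. Mortera, Coherent combination of experts' opinions. *Test* **4**, 263–313 (1995).
12. I. Arieli, Y. Babichenko, F. Sandomirskiy, O. Tamuz, Feasible joint posterior beliefs. arXiv:2002.11362 (2020).
13. E. Kravchenko, Coherent distributions: Hilbert space approach and duality. arXiv:2405.04375 (2024).
14. M. Johanson, N. Bard, N. Burch, M. Bowling, Finding optimal abstract strategies in extensive-form games. *AAAI* (2012).
15. M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent. *ICML* (2003).
16. B. H. Zhang *et al.*, Expected variational inequalities. *ICML* (2025).

# SUPPLEMENTARY MATERIAL

## The challenge of uneven errors

All payoffs below are to P1.

**Rare Hand.** P1 holds a rare hand with probability $\delta<1/2$ and a common hand otherwise. There is one subgame, in which P2 chooses Left or Right without seeing the hand. Left pays 0. Right pays $-1/2$ to the rare hand and $1/2$ to the common hand. Playing Right with probability $t$ gives P1 a payoff of $t(1/2-\delta)$, so $\sigma^*$ plays Left.

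Let the estimates be $-1$ for the rare hand and 0 for the common hand. Then $m=2$ and $\varepsilon_2=\sqrt{\delta/2}$. The margins $w_I-v_I$ are $-1+t/2$ and $-t/2$. Their minimum is largest only at $t=1$, so Estimated-Maxmargin loses $1/2-\delta$. Theorem 1 with $\varepsilon=\varepsilon_2$ guarantees loss at most $\sqrt{\delta/8}$.

**Spike($H$), for $H>1$.** P1 is privately dealt a uniform hand in $\{1,\dots,m\}$ and publicly chooses a subgame $k\in\{1,\dots,m\}$. There P2 chooses Flat or Spike. Flat pays 1. Spike pays $H$ to hand $k$ and 0 to the other hands. All estimates are 0, and each of the $m^2$ infosets has weight $1/m$.

If P2 chooses Spike with probability $t_k$ in subgame $k$, then hand $k$ does best by choosing that subgame. P1 earns

$$1+\frac{H-1}m\sum_kt_k.\tag{S1}$$

Hence $\sigma^*$ always plays Flat, and $\varepsilon_2=\Delta=1$. Resolve minimizes $\sum_{I\in S}\pi_I(v_I-w_I)_+$, which here equals $1-t_k+t_kH/m$. For $m\ge3$ and $H=m-1$, it always plays Spike and loses $m-2$.

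## Notation and background

A subgame is a set of nodes closed under descendants and under both players' infosets. As in the proof in (*1*), we insert one-action P1 nodes where necessary, so that the entrances to each subgame are partitioned into P1 infosets. The letter $I$ ranges over these entry infosets, and $I\in S$ means that $I$ enters $S$.

Let $\pi_{-1}(h)$ be the contribution of chance and P2's blueprint to the probability of node $h$. Then $\pi_I=\sum_{h\in I}\pi_{-1}(h)$. Infosets with $\pi_I=0$ affect no payoff and are omitted. The value $v_I(\tau)$ is P1's best expected payoff from $I$ when its nodes have probabilities $\pi_{-1}(h)/\pi_I$. We use

$$\langle y,z\rangle=\sum_I\pi_Iy_Iz_I,\qquad\|y\|_p=\Big(\sum_I\pi_I|y_I|^p\Big)^{1/p},\qquad\|y\|=\|y\|_2,\qquad\|y\|_\infty=\max_I|y_I|.$$

A subscript $S$ restricts a sum to $I\in S$. Inequalities, maxima, and positive parts of vectors are taken coordinatewise.

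By perfect recall, P2's strategies in $S$ correspond to a polytope of realization plans. Each $v_I$ is a maximum of finitely many linear functions on that polytope. Therefore

$$K_S=\{y_S:\ y_S\ge v_S(\tau)\text{ for some P2 strategy }\tau\text{ in }S\}$$

is closed and convex, and it contains $v_S^*$.

Let $\mathcal X$ be the polytope of P1's realization plans in the trunk. Let the linear function $c(x)$ be her expected payoff from terminal nodes in the trunk. Then

$$f(y)=\max_{x\in\mathcal X}\big[c(x)+\langle x,y\rangle\big].$$

For each $y$, fix a pure maximizer $x(y)$, so that $x_I(y)\in\{0,1\}$. By perfect recall, P1 can best respond separately after each entry infoset. Her best payoff against $\sigma'$ is thus $f(v(\sigma'))$, and

$$\text{loss}=f(v(\sigma'))-f(v^*).$$

The function $f$ is convex and nondecreasing. Because the subgames do not overlap, $\sum_I\pi_Ix_I$ is the probability of entering one of them, and so is at most 1. Applying this to uniformly random play gives $m\le k^d$. It also gives, by Hölder's inequality,

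$$f(y)-f(z)\le\langle x(y),y-z\rangle\le\|(y-z)_+\|_p\qquad(1\le p\le\infty).\tag{S2}$$

Finally, let $x\in\mathcal X$ and $s=\sum_I\pi_Ix_I\le1$. Cauchy–Schwarz gives $\|x\|^2\ge s^2/m$. Since $m\ge2$, the function $s-s^2/m$ is nondecreasing on $[0,1]$. Hence

$$G(x)\le s-s^2/m\le1-1/m.\tag{S3}$$

## Proof of Theorem 1

We bound $f$ by a quadratic centered at α. We then evaluate that bound at the reflection of the target values through the solver's values.

### A quadratic upper bound

Put $A=c(\hat x)+\langle\hat x,w\rangle$ and $\hat G=G(\hat x)$. First-order optimality of $\hat x$ gives, for all $x\in\mathcal X$,

$$c(x)+\langle x,w\rangle-A+\tfrac\mu2\langle\mathbf 1-2\hat x,\,x-\hat x\rangle\le0 .$$

When $x_I\in\{0,1\}$, we have $(1-2\hat x_I)(x_I-\hat x_I)=(x_I-\hat x_I)^2-\hat x_I(1-\hat x_I)$. Every pure $x$ therefore satisfies

$$c(x)+\langle x,w\rangle+\tfrac\mu2\|x-\hat x\|^2\le A+\tfrac\mu2\hat G.\tag{S4}$$

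Define

$$g(y)=\langle\hat x,y-w\rangle+\frac{\|y-w\|^2}{2\mu}=\frac{\|y-\alpha\|^2-\mu^2\|\hat x\|^2}{2\mu}.$$

For $x=x(y)$,

$$f(y)=c(x)+\langle x,w\rangle+\langle\hat x,y-w\rangle+\langle x-\hat x,y-w\rangle.$$

The last term is at most $\frac\mu2\|x-\hat x\|^2+\frac1{2\mu}\|y-w\|^2$. By (S4),

$$f(y)\le A+\tfrac\mu2\hat G+g(y)\qquad\text{for every vector }y.\tag{S5}$$

Since $\hat x\in\mathcal X$, we also have $f(v^*)\ge A+\langle\hat x,v^*-w\rangle$. Equivalently,

$$A+g(v^*)\le f(v^*)+\frac{\|v^*-w\|^2}{2\mu}.\tag{S6}$$

### Reflection

Let $z$ be any vector, and put

$$\theta(z)=(z-\alpha)_+/\mu,\qquad u=\max\{z,\alpha\},\qquad y=2u-v^*.$$

Then $u-\alpha=\mu\theta(z)$, and $u_I=z_I$ wherever $\theta_I(z)>0$. Consequently

$$g(y)-g(v^*)=\frac{\langle y-v^*,\,y+v^*-2\alpha\rangle}{2\mu}=\frac2\mu\langle u-v^*,u-\alpha\rangle=2\langle\theta(z),z-v^*\rangle .$$

Combining this with (S5) and (S6) gives

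$$f(y)-f(v^*)\le\frac{\mu\hat G}2+\frac{\|v^*-w\|^2}{2\mu}+2\langle\theta(z),z-v^*\rangle.$$

Monotonicity and convexity give $f(z)\le f(u)\le\frac12f(y)+\frac12f(v^*)$. Since $\|v^*-w\|^2=m\varepsilon_2^2$, we obtain

$$f(z)-f(v^*)\le\frac{\mu\hat G}4+\frac{m\varepsilon_2^2}{4\mu}+\sum_{S\in\mathcal S}\langle\theta(z),z-v^*\rangle_S.\tag{S7}$$

### Optimality within each subgame

Take $z=v(\sigma')$. The function $y_S\mapsto\|(y-\alpha)_+\|_S^2/(2\mu)$ is nondecreasing, so the solver's $z_S$ minimizes it over all of $K_S$. It is differentiable, and its gradient at $z_S$ in our inner product is $\theta(z)_S$. Because $K_S$ is convex and contains $v_S^*$, we get $\langle\theta(z),z-v^*\rangle_S\le0$.

The first claim now follows from (S7) and (S3). With $\mu=m\varepsilon/\sqrt{m-1}$, each of its two terms is at most $\varepsilon\sqrt{m-1}/4$.

With the added constraints, replace $K_S$ by $K_S\cap\{y_S\le w_S+\bar\Delta\mathbf 1\}$. This set is convex and contains $v^*_S$, so the same argument applies. In addition $z\le v^*+2\bar\Delta\mathbf 1$, and (S2) bounds the loss by $2\bar\Delta$. □

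## Further details of the least-squares solver

The program in a subgame can be replaced by regret minimization against a best response, as in (*14*). On iteration $t$, P2 plays $\tau^t$, with values $z^t_S$. P1 best responds to $\tau^t$ from every $I\in S$. P2's cost function is P1's payoff from that response, with weight $\pi_I\theta_I(z^t)$ on $I$.

This cost is linear in P2's realization plan. It equals $\langle\theta(z^t),z^t\rangle_S$ at $\tau^t$ and is at most $\langle\theta(z^t),v^*\rangle_S$ at $\sigma^*$. Suppose each subgame is run for $T$ iterations with regret $R_S$. The average realization plan has values at most the average of the $z^t$. Averaging (S7) shows that the first bound of Theorem 1 increases by at most $\sum_SR_S/T$.

## Proof of Theorem 2

Let $z$ be the values produced by Power-$p$ solving, and put $r=(z-w)_+$. Comparing with $\sigma^*$ in each subgame and summing gives $\|r\|_p\le\|(v^*-w)_+\|_p$. By (S2),

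$$f(w+r)-f(v^*)\le\|(v^*-w)_+\|_p+\|(w-v^*)_+\|_p\le2^{1-1/p}\|v^*-w\|_p=2(m/2)^{1/p}\varepsilon_p.\tag{S8}$$

The second inequality holds because the two positive parts have disjoint supports. Since $z\le w+r$, the first claim follows.

For the second claim, put $t=2(m/2)^{1/p}\varepsilon$. In the reached subgame, play the Estimated-Maxmargin strategy if its minimum margin is at least $-t$. Otherwise play the Power-$p$ strategy. The resulting values are at most $w+r+t\mathbf 1$, so (S2) and (S8) bound the loss by $2t$.

If $\Delta>t$, this is less than 2Δ. If $\Delta\le t$, then $\sigma^*$ shows that minimum margin at least $-\Delta$ is attainable in every subgame. Estimated-Maxmargin is then used everywhere, the values are at most $w+\Delta\mathbf 1\le v^*+2\Delta\mathbf 1$, and the loss is at most 2Δ. □

## Proof of Theorem 3

Call $\mathbb E[f(U)-f(V)]$ the *gain* of a pair. The condition $\mathbb E[V_S\mid U_S]=U_S$ says that $\mathbb E[\mathbf 1\{U_S=s\}(V_S-s)]=0$ for all $s$, so it is preserved by mixing distributions. The constant pair $(w,w)$ is admissible, with gain 0 and $L=0$. Thus $0\le\rho<\infty$.

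For the $n$-fold trunk, $f$ and $L$ become

$$f_n(y)=\frac1n\sum_jf(y^j),\qquad L_n(y)=\frac1n\sum_jL(y^j).$$

Given an admissible pair for that trunk, choose an independent uniform label $J$. By the tower property, $(U^J,V^J)$ is admissible for the original trunk, and it has the same gain. The value of ρ for the $n$-fold trunk is therefore no larger than for the original. It suffices to prove (a) for $n=1$.

### Upper bound: A linear program

Fix $\gamma>0$. Choose $0<\delta\le\gamma$ such that $|L(y)-L(y')|\le\gamma b$ whenever $y,y'\in B$ and $\|y-y'\|_\infty\le\delta$. Let $\Gamma\subseteq B$ be a finite product grid with spacing at most δ that contains $w$ and the corners of $B$.

Consider the linear program that maximizes the gain over distributions of $(U,V)$ on $\Gamma\times\Gamma$, subject to

$$\mathbb E\,L(V)\le(1+\gamma)b,\qquad\mathbb E\big[\mathbf 1\{U_S=s\}(V_S-s)\big]\ge0\quad\text{for all }S\text{ and }s\in\Gamma_S.$$

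The constant pair is feasible. We claim that the optimum is at most $(1+\gamma)\rho$. Given a feasible pair, replace each $U_S$ by $U'_S=\mathbb E[V_S\mid U_S]\ge U_S$. Then $U'\in B$, the gain does not decrease, and $\mathbb E[V_S\mid U_S']=U'_S$. Mixing with the constant pair, with weight $1/(1+\gamma)$ on $(U',V)$, produces an admissible pair. This proves the claim.

Linear programming duality gives $\kappa\ge0$ and nonnegative vectors $\theta_S(s)$ such that, for all $u,v\in\Gamma$,

$$f(u)-f(v)\le(1+\gamma)\rho+\kappa\big(L(v)-(1+\gamma)b\big)+\sum_S\langle\theta_S(u_S),u-v\rangle_S.\tag{S9}$$

These multipliers depend only on the trunk, the estimates, and the model.

Now suppose the game fits the model, and let $u\in B$. Round $u$ down to $\lfloor u\rfloor\in\Gamma$, round $v^*$ up to $\lceil v^*\rceil\in\Gamma$, and apply (S9). The term with κ is nonpositive. By (S2), each rounding changes $f$ by at most δ. Also $\lfloor u\rfloor-\lceil v^*\rceil\le u-v^*$, and the multipliers are nonnegative. Hence

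$$f(u)-f(v^*)\le(1+\gamma)\rho+2\gamma+\sum_S\langle\theta_S(\lfloor u\rfloor_S),u-v^*\rangle_S.\tag{S10}$$

### Upper bound: The solver

Each term of the last sum involves only one subgame. We make it small on average by online gradient descent (*15*). Averaging avoids any need for $\theta_S$ to be continuous or monotone, as in (*16*).

In subgame $S$, the set $C_S=K_S\cap B_S$ is compact and convex, and it contains $v_S^*$. Start at any $u_S^1\in C_S$. For $t=1,\dots,T$, put $\theta_S^t=\theta_S(\lfloor u^t\rfloor_S)$, and let $u_S^{t+1}$ be the projection of $u_S^t-\theta_S^t/\sqrt T$ onto $C_S$ in the norm $\|\cdot\|_S$. Projection does not increase the distance to $v_S^*$, so

$$\|u^{t+1}-v^*\|_S^2\le\|u^t-v^*\|_S^2-\frac2{\sqrt T}\langle\theta^t_S,u^t-v^*\rangle_S+\frac{\|\theta_S^t\|_S^2}T .$$

Summing over $t$ yields

$$\frac1T\sum_{t=1}^T\langle\theta_S^t,u^t-v^*\rangle_S\le\frac{\operatorname{diam}(B_S)^2+\max_s\|\theta_S(s)\|_S^2}{2\sqrt T}.$$

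Choose one $T$ for all subgames so that the right-hand sides sum to at most γ. This choice does not require seeing inside any subgame.

The average $\bar u_S$ of $u_S^1,\dots,u_S^T$ lies in $K_S$. The solver plays a strategy τ with $v_S(\tau)\le\bar u_S$. This solver is local. By monotonicity, convexity, and (S10), its loss is at most

$$\frac1T\sum_tf(u^t)-f(v^*)\le(1+\gamma)\rho+3\gamma.$$

Taking γ small proves (a).

### Lower bound: The games

Choose an admissible pair with gain greater than $\rho-\eta/2$. After mixing in a little of the constant pair, we may assume $\mathbb E\,L(V)<b$. Draw independent copies $(U^j,V^j)$ for $j=1,\dots,n$. They determine a game with the $n$-fold trunk, as follows.

For each subgame $S$, divide the labels into *classes* according to the value of $U_S^j$. Let $M_S$ be the set of arrays

$$\big(V_I^{\phi(j)}\big)_{j\le n,\ I\in S},$$

where φ ranges over the permutations of the labels that preserve each class. In $S$, P2 chooses an array from $M_S$, and P1 receives its $(j,I)$ entry. P2 remembers her own trunk history but does not see $j$. The distinct arrays are listed in lexicographic order, and the blueprint on them is uniform. The subgame thus depends on the sample only through $M_S$.

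Let $z$ be the values of any P2 strategy. Her choice may depend on her trunk history, but the distribution of that history at $(j,I)$ is the same for all $j$. For each $I\in S$, the vector $(z_I^j)_j$ is therefore a convex combination of class-preserving rearrangements of $(V_I^j)_j$. It follows that

$$\sum_{j\in C}z_I^j=\sum_{j\in C}V_I^j\quad\text{for every class }C\text{ of }S.\tag{S11}$$

It also follows that every $z^j$ lies in $B$ and, by convexity of the $\ell_I$, that $L_n(z)\le L_n(V)$.

These facts apply in particular to $\sigma^*$. The game therefore fits the model on the event $L_n(V)\le b$, whose probability tends to 1 by the law of large numbers. P2 can choose the unpermuted array in every subgame, so

$$f_n(v^*)\le f_n(V).\tag{S12}$$

### Lower bound: What a local solver can infer

Fix a local solver and let $z$ be its values. Only one subgame is reached in any play, so a randomized solver can be replaced by its average realization plan in each subgame. We may thus assume that $z_S$ is a function of $M_S$, and hence of

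$$D_S=\big((U_S^j)_{j\le n},\,M_S\big).$$

Put $X^j=x(U^j)$. By the definition of $f$,

$$f(z^j)\ge f(U^j)+\langle X^j,z^j-U^j\rangle.\tag{S13}$$

Fix $I\in S$ and a possible value $d$ of $D_S$. Suppose that labels $j$ and $j'$ lie in the same class under $d$. Exchanging the entire samples $(U^j,V^j)$ and $(U^{j'},V^{j'})$ preserves both the joint distribution and the event $D_S=d$. Hence $\mathbb E[X_I^j\mid D_S]$ takes a common value $\xi_C\in[0,1]$ on each class $C$. Conditioning on $D_S$ and using (S11),

$$\mathbb E\sum_jX_I^j(z_I^j-U_I^j)=\mathbb E\sum_C\xi_C\sum_{j\in C}(V_I^j-U_I^j)\ \ge\ -\sum_s\mathbb E\Big|\sum_j\mathbf 1\{U_S^j=s\}(V_I^j-U_I^j)\Big| .$$

Here $s$ ranges over the finite support of $U_S$. Let $R$ be the longest side of $B$. For each $s$, the summands are independent and bounded by $R$, and they have mean zero by admissibility. Each expectation on the right is therefore at most $R\sqrt n$.

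Multiply by $\pi_I/n$ and sum over $I$. With (S12) and (S13), this gives

$$\mathbb E[\text{loss}]\ge\mathbb E[f(U)-f(V)]-O(n^{-1/2}),$$

with a constant that does not depend on the solver. The loss always lies in $[0,R]$, so the samples with $L_n(V)>b$ contribute $o(1)$ to its expectation. For large $n$, some sample with $L_n(V)\le b$ has loss at least $\rho-\eta$. This proves (b). □

## Further details of the optimal guarantee

We verify the two remarks after Theorem 3. Let $B_I=[w_I-\bar\Delta,w_I+\bar\Delta]$, and let $(U,V)$ be admissible. Put $X=x(U)$, and put $\xi_I=\mathbb E[X_I\mid U_S]$ for $I\in S$. Both $\xi_I(U_I-V_I)$ and $(X_I-\xi_I)(U_I-w_I)$ have mean zero. Therefore

$$\mathbb E[X_I(U_I-V_I)]=\mathbb E[(X_I-\xi_I)(w_I-V_I)]\le\bar\Delta\,\mathbb E|X_I-\xi_I|=2\bar\Delta\,\mathbb E[\xi_I(1-\xi_I)].$$

By (S2), Jensen's inequality, and (S3), the gain is at most $2\bar\Delta\,G(\mathbb EX)\le2\bar\Delta(1-1/m)$. Thus $\rho<2\bar\Delta$.

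If P1 is first dealt hand $h$ with probability $q_h$, then $f=\sum_hq_hf_h$, where $f_h$ is her best payoff with that hand. If one plan is best for $h$ throughout $B$, then $f_h$ is affine on $B$. It contributes nothing to the gain, because $\mathbb EU=\mathbb EV$. By (S2) applied to $f_h$, every other hand contributes at most $2\bar\Delta q_h$.

## Proof of Theorem 4

For (a) and (b), take the trunk in which P1 publicly chooses one of $m$ subgames. Set $w=0$. Then $\pi_k=1$ for each $k$, and $f(y)=\max_ky_k$.

Let $J$ be uniform on $\{1,\dots,m\}$. Independently, let $Z$ equal 1 with probability $1/m$ and 0 otherwise. For constants $\lambda>0$ and β, define

$$V_k=\lambda(Z-\beta),\qquad U_k=\lambda\Big(\frac{Z+\mathbf 1\{J=k\}}2-\beta\Big).$$

The variables $Z$ and $\mathbf 1\{J=k\}$ are independent and identically distributed. Given their sum, each has conditional mean equal to half of that sum. Hence $\mathbb E[V_k\mid U_k]=U_k$. The gain is

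$$\lambda\,\mathbb E\Big[\frac{Z+1}2-Z\Big]=\frac\lambda2\Big(1-\frac1m\Big).$$

Let $B$ be any compact box that contains 0 and the support of the pair.

For (a), take $\ell_k(t)=t^2$, $b=m\varepsilon^2$, $\beta=1/m$, and $\lambda=m\varepsilon/\sqrt{m-1}$. Then $\mathbb E\,L(V)=\lambda^2(1-1/m)=b$, and the gain is $\varepsilon\sqrt{m-1}/2$.

For (b), take $\ell_k(t)=|t|^p$, $b=m\varepsilon^p$, $\beta=0$, and $\lambda=m^{1/p}\varepsilon$. Then $\mathbb E\,L(V)=\lambda^p=b$, and the gain is at least $m^{1/p}\varepsilon/4$.

In both cases the $n$-fold trunk has total weight $m$, and fitting the model implies the stated error bound. Theorem 3(b) gives the claims.

For (c), run the solver on Spike(5), where $\Delta=1$. By (S1), its loss is $\frac4m\sum_kt_k$. This is at most 2, so $t_k\le1/2$ for some $k$.

Form a second game by keeping subgame $k$ and making every other subgame pay 0. The solver's input in subgame $k$ is unchanged, so it uses the same $t_k$. P1's best payoff is now $1-t_k+5t_k/m$. Since $m>5$, the strategy $\sigma^*$ plays Spike in subgame $k$ and concedes $5/m$. The only wrong estimate is that of hand $k$ in subgame $k$, with error 5 and weight $1/m$. Hence $\varepsilon_2=5/m$, and the loss is

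$$(1-t_k)\Big(1-\frac5m\Big)\ge\frac{m-5}{2m}=\frac{m-5}{10}\,\varepsilon_2.\qquad\square$$
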